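# TIGHT ITERATION LOWER BOUNDS FOR A CLASS OF PRIMAL-DUAL INTERIOR POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible primal-dual path-following algorithms reduce the duality gap of a convex quadratic program in $n$ variables by a factor $\epsilon$ in $O(\sqrt n\log\frac1\epsilon)$ iterations. We prove a matching lower bound for all feasible methods whose polygonal trajectory keeps every complementarity product below a constant multiple of the average, whatever their directions and step lengths. The bound holds already for linear programs and loses no logarithmic factor. For large $n$ it covers every accuracy $\exp(-2^{cn})\le\epsilon\le 1/9$, where $c>0$ depends on the constant multiple. For convex quadratic programs, the condition on the trajectory can be dropped for order-preserving coordinatewise directions. For the classical Newton direction it can be replaced by the usual wide neighborhood.

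*2020 Mathematics Subject Classification.* 90C51, 90C20, 90C05.

*Key words and phrases.* Convex quadratic programs; interior point methods; full-Newton step; iteration lower bounds.

## 1. INTRODUCTION

We study the convex quadratic program (CQP)

$$(P)\qquad \min_x\Big\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}$$

together with its dual

$$(D)\qquad \max_{x,y,z}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\},$$

where $x,z\in\mathbb R^n$. The case $Q=0$ is linear optimization (LO).

From a central starting point, the duality gap can be multiplied by $\epsilon$ in $O(\sqrt n\log\frac1\epsilon)$ iterations [13]. Achache and Goutali [2] reach this bound with full-Newton steps and a fixed update of the barrier parameter. Like many other authors, they call it the best known bound. The question behind this phrase is whether better directions or step lengths could improve it.

Earlier lower bounds give partial answers.

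- Todd [15] and Todd and Ye [16] showed that primal-dual affine scaling and long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Vladu [17] recently recalled the gap between this exponent and $1/2$.
- Deza, Nematollahi and Terlaky [8] reached $\sqrt n$ up to logarithmic factors, for methods that follow the central path of a redundant Klee–Minty cube closely.
- Mut and Terlaky [14] showed that a variant of the predictor-corrector method [11] may need $n^{1/2-\kappa}$ iterations for a constant reduction, for any fixed $\kappa>0$.
- Allamigeon, Benchimol, Gaubert and Joswig [3] proved that exponentially many segments may be needed when $\epsilon$ is extremely small. Their bound does not give the factor $\sqrt n$ per unit of $\log\frac1\epsilon$.

This paper determines the order in $n$ and $\epsilon$ jointly. Let $\mathcal N(\gamma)$ be the set of strictly feasible pairs in which no product $x_jz_j$ exceeds the fraction $\gamma$ of the gap. Suppose that

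$$\frac2n\le\gamma\le\frac1{196},\qquad \log9\le\log\frac1\epsilon\le\sqrt\gamma\;2^{1/(4\gamma)}.\tag{1}$$

We show that the worst-case number of segments needed inside $\mathcal N(\gamma)$, from a central start, is

$$\Theta\Big(\frac1{\sqrt\gamma}\log\frac1\epsilon\Big)$$

(Theorems 3.1 and 3.2). The case $\gamma=C/n$ gives the classical bound. The lower bound also holds for the total degree of a piecewise polynomial trajectory, so it applies to higher-order methods that stay in $\mathcal N(\gamma)$. The steps may be chosen with full knowledge of the data.

For the classical Newton direction in a fixed wide neighborhood, we deduce that the exponent $1/3$ of [15, 16] can be raised to $1/2$ (Corollary 3.2). For CQP we obtain the full bound for this class. We also obtain it, with no neighborhood, for order-preserving coordinatewise directions (Theorem 3.3). Here we exploit the non-orthogonality of the primal and dual directions, which is the difficulty pointed out in [2].

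The construction uses several known ideas. It is a hyperbolic version of the polyhedral approximation of Ben-Tal and Nemirovski [6], built from reflection relations in the sense of [9]. Its recursion is close to that of [3], but we analyze it at the scale $\sqrt\gamma$ instead of in a tropical limit. Repeating a constraint to move the central path comes from [8], and counting segments in a neighborhood comes from [3, 4].

Section 2 describes the methods under study. Section 3 contains the construction and the proofs. Section 4 states the limits of the results.

Products, quotients, square roots and inequalities of vectors are coordinatewise, and $e$ is the vector of ones. Logarithms are natural. The average product is $\bar\mu=x^Tz/n$.

## 2. PRIMAL-DUAL PATH-FOLLOWING ALGORITHMS FOR CQP

All programs below satisfy three conditions.

- The matrix $A$ has full row rank.
- The matrix $Q$ is symmetric and positive semidefinite.
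- There is a *strictly feasible pair*, that is, $(x,z)>0$ with $Ax=b$ and $A^Ty+z-Qx=c$ for some $y$.

For every $\mu>0$ there is then a unique strictly feasible pair with $xz=\mu e$, called the $\mu$-center [13]. Its primal part minimizes the objective minus $\mu\sum_j\log x_j$ subject to $Ax=b$. The difference of two feasible pairs satisfies

$$\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0.\tag{2}$$

In LO this quantity vanishes, so the gap is affine along feasible segments.

A program is *normalized* if $(e,e)$ is a feasible pair. Any center can be moved to $(e,e)$ by scaling the variables and the objective. This multiplies all products by the same constant, and it preserves the neighborhoods and classes of runs defined below. We put

$$\mathcal N(\gamma)=\{(x,z)\text{ strictly feasible}:\ xz\le\gamma\,(x^Tz)\,e\}.$$

The full-Newton step towards a *target* $t\in\mathbb R^n$ solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=t-xz,\tag{3}$$

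and sets $x_+=x+\Delta x$, $z_+=z+\Delta z$. This system has a unique solution. Every move between strictly feasible pairs is such a step, since the last equation can be read as the definition of $t$.

Along the segment $x(s)=x+s\Delta x$, $z(s)=z+s\Delta z$, $0\le s\le1$, we have

$$x(s)z(s)=(1-s)\,xz+s(1-s)\,t+s^2x_+z_+.\tag{4}$$

Let $v=\sqrt{xz}$. A step is *coordinatewise* if $t_j=2v_j\Phi(v_j)-v_j^2$ for one real function $\Phi$, which may change from step to step. If the step ends at a positive pair, the arithmetic-geometric mean inequality gives

$$\sqrt{x_j(s)z_j(s)}\le\frac{v_j}2\Big(\frac{x_j(s)}{x_j}+\frac{z_j(s)}{z_j}\Big)=(1-s)v_j+s\,\Phi(v_j).\tag{5}$$

Equality holds if $x_j(s)=z_j(s)$ for all $s$.

### 2.1. Algorithm

> **Input:** a normalized program and an accuracy $0<\epsilon<1$.
>
> $x:=e$; $z:=e$;
>
> **while** $\bar\mu>\epsilon$ **do**
>
> &emsp;choose a target $t$ for which the solution of (3) gives $(x_+,z_+)>0$;
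>
> &emsp;$x:=x_+$; $z:=z_+$;
>
> **end**

Fig. 1. Algorithm 2.1

We distinguish three classes of runs.

**Runs bounded by $C\ge1$.** Every iterate satisfies $xz\le C\bar\mu e$, and the target chosen there satisfies $t\le C\bar\mu e$. The directions are otherwise arbitrary. The methods of [2, 11, 13] belong to this class with a constant $C$.

**Order-preserving runs.** Every step is coordinatewise, with $\Phi$ nondecreasing on the entries of the current $v$. No neighborhood is imposed. With a step length $0<\alpha\le1$ and any $\mu>0$, examples are:

- primal-dual affine scaling [12], where $\Phi(v)=(1-\frac\alpha2)v$;
- the direction of [1, 7], where $\Phi(v)=(1-\alpha)v+\alpha\sqrt\mu$;
- the direction of a kernel function $\psi$ [5], where $\Phi(v)=v-\frac{\alpha\sqrt\mu}2\psi'(v/\sqrt\mu)$, provided that $\alpha\psi''\le2$ on the interval spanned by the entries of $v/\sqrt\mu$.

**Classical runs with parameter $0<\beta\le1$.** Every step is a damped Newton step, $t=(1-\alpha)xz+\alpha\sigma\bar\mu e$, with any $0<\alpha\le1$ and $\sigma\ge0$. Whenever $\sigma>0$, the current iterate must lie in the wide neighborhood $xz\ge\beta\bar\mu e$. These steps are coordinatewise, with

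$$\Phi(v)=\Big(1-\frac\alpha2\Big)v+\frac{\tau}{2v},\qquad\tau=\alpha\sigma\bar\mu.\tag{6}$$

Finally, consider a continuous curve $(x(s),z(s))$ whose primal part consists of $k$ polynomial arcs of degrees at most $d_1,\dots,d_k$, with all $d_j\ge1$. We call $d_1+\dots+d_k$ its *total degree*. A run of $k$ iterations traces a curve of total degree $k$.

## 3. COMPLEXITY ANALYSIS

For $0<\gamma\le1/196$ and $0<\epsilon<1/3$, define

$$B(\gamma,\epsilon)=\min\Big\{\frac1{56\sqrt\gamma}\log\frac1{3\epsilon},\ \ 2^{\frac1{4\gamma}-1}\Big\}.$$

Our lower bounds are trivial if $B\le1$, so assume $B>1$. Let $m\ge1$ be the integer with $B<2^m\le2B$, and put

$$\eta=7\sqrt\gamma\le\tfrac12,\qquad\rho_i=2^{m-i}\eta,\qquad r_i=\exp(\rho_i),\qquad R_i=\sum_{j=i}^m\rho_j,$$

with $R_{m+1}=0$ and $R=R_1$. These choices give

$$\rho_i=R_{i+1}+\eta,\qquad 2m\gamma\le\tfrac12,\qquad 3\epsilon\le\exp(-4R).\tag{7}$$

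The *primal chain* has free variables $h,u_1,\dots,u_m$. Starting from $p_1=h$ and $q_1=1$, define for $i=1,\dots,m$

$$x_{2i-1}=p_i-u_i,\quad x_{2i}=q_i-u_i,\quad p_{i+1}=\frac{p_i+q_i-u_i}{r_i},\quad q_{i+1}=r_iu_i.$$

The affine map $(h,u)\mapsto(x_1,\dots,x_{2m})$ is injective. Hence

$$S=p_{m+1}+q_{m+1}\qquad\text{and}\qquad U=p_{m+1}-q_{m+1}$$

are affine functions of $x$ on its image.

If $h>0$ and every $u_i=\min(p_i,q_i)$, then each level preserves the product $p_iq_i$ and applies a tent map to $\log(p_i/q_i)$. So $U$ oscillates rapidly as $h$ decreases. We shall show that these oscillations persist along every curve in $\mathcal N(\gamma)$.

The *dual chain* has variables $z_1,\dots,z_{2m},Z$. Starting from $f_{m+1}=g_{m+1}=Z$, define for $i=m,\dots,1$

$$f_i=\frac{f_{i+1}}{r_i}+z_{2i-1},\qquad g_i=\frac{f_{i+1}}{r_i}+z_{2i},\qquad D_i=z_{2i-1}+z_{2i}-r_ig_{i+1}+\frac{f_{i+1}}{r_i}.$$

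Substitution gives the identity

$$f_ip_i+g_iq_i=f_{i+1}p_{i+1}+g_{i+1}q_{i+1}+x_{2i-1}z_{2i-1}+x_{2i}z_{2i}+u_iD_i.\tag{8}$$

A *chain point* is a choice of all these variables such that

$$f_1=1,\qquad D_1=\dots=D_m=0.\tag{9}$$

Summing (8) at a chain point, we get

$$G:=h+g_1=\sum_{j=1}^{2m}x_jz_j+SZ.\tag{10}$$

The point is *positive* if $x_j,z_j>0$ for $j\le2m$. It is *balanced* if, in addition, $x_jz_j\le\gamma G$ for $j\le2m$.

Positive chain points with $S,Z>0$ exist. Take $h=1$ and $u_i=\frac12\min(p_i,q_i)$. Take $z_{2i-1}=z_{2i}=f_{i+1}\sinh\rho_i$, so that $f_i=g_i$ and $D_i=0$. Then choose $Z>0$ to make $f_1=1$.

The first lemma collects the consequences of the dual equations.

**Lemma 3.1.** *At a positive chain point, $Z$ and all $f_i,g_i$ are positive. For $1\le i\le m$,*

$$f_ig_i\ge Z^2,\qquad|\log(g_i/f_i)|\le2R_i,\qquad z_{2i-1}+z_{2i}\ge\eta\max(f_i,g_i).$$

*In particular, $Z^2\le g_1\le\exp(2R)$.*

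*Proof.* The equation $D_m=0$ reads $z_{2m-1}+z_{2m}=2Z\sinh\eta$, so $Z>0$. The first two inequalities hold for the index $m+1$, and we use downward induction.

Put $f'=f_{i+1}/r_i$ and $g'=r_ig_{i+1}$. Then $f_i,g_i>f'>0$, and $D_i=0$ gives $f_i+g_i=f'+g'$. Thus $f_i$ and $g_i$ lie in $[f',g']$ and have the same sum as the endpoints. It follows that

$$f_ig_i\ge f'g'\ge Z^2,\qquad|\log(g_i/f_i)|\le\log(g'/f')\le2\rho_i+2R_{i+1}=2R_i.$$

Also $\log(g'/f')\ge2\rho_i-2R_{i+1}=2\eta$. Since $1-\exp(-2\eta)\ge\eta$ for $\eta\le\frac12$,

$$z_{2i-1}+z_{2i}=g'-f'\ge\eta g'\ge\eta\max(f_i,g_i).\qquad\square$$

When $p_i,q_i>0$, write $\lambda_i=\frac12\log(p_i/q_i)$. On the rest of the half-plane $p_i+q_i>0$, set $\lambda_i=+\infty$ if $q_i\le0$ and $\lambda_i=-\infty$ if $p_i\le0$. This defines a continuous function from that half-plane to $[-\infty,+\infty]$. The next lemma is the primal counterpart of Lemma 3.1.

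**Lemma 3.2.** *At a positive chain point, let $1\le i\le m$, and let $a$ be an odd multiple of $\eta$ with $|a|\le R_i$. Then*

$$S\le p_i\exp(-a)+q_i\exp(a).\tag{11}$$

*If $p_i,q_i>0$ and $|\lambda_i|\le R_i$, then*

$$S\le2\sqrt{p_iq_i}\,\cosh\eta.\tag{12}$$

*Proof.* The admissible numbers $a$ are exactly the sums $\sum_{j=i}^m\pm\rho_j$. For the index $m+1$ and the empty sum $a=0$, (11) is an equality.

Suppose that (11) holds for $i+1$ and $a'$, and put $a=a'+\rho_i$. By (7), $a>0$. We have

$$S\le(p_i+q_i-u_i)\exp(-a)+u_i\exp(a),$$

and the right side increases with $u_i$. Replacing $u_i$ by its upper bound $q_i$ gives (11) for $a$. Replacing it by $p_i$ gives (11) for $-a$. This completes the induction.

If $p_i,q_i>0$, the right side of (11) equals $2\sqrt{p_iq_i}\cosh(\lambda_i-a)$. Choosing $a$ within $\eta$ of $\lambda_i$ gives (12). $\square$

We can now show that each level acts almost as a tent map, with an error that does not depend on the number of levels.

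**Lemma 3.3.** *At a balanced chain point, $p_i+q_i>0$ for $1\le i\le m+1$. If $i\le m$ and $|\lambda_i|\le R_i$, then*

$$|\lambda_i|-\rho_i<\lambda_{i+1}<|\lambda_i|-\rho_i+\eta.\tag{13}$$

*Proof.* Balance implies $G>0$. By (7) and (10), $SZ\ge G/2$, so $S>0$. Adding (11) for $a=\eta$ and $a=-\eta$ gives $p_i+q_i>0$ for $i\le m$.

Let $|\lambda_i|\le R_i$. By (12) and Lemma 3.1,

$$\frac G2\le SZ\le2\cosh\eta\,\sqrt{(f_ip_i)(g_iq_i)}.$$

The numbers $f_ip_i$ and $g_iq_i$ are positive, and their sum is at most $G$ by (8). Since $16\cosh^2\frac12<21$, each of them is at least $G/21$. With $\ell=\min(p_i,q_i)$, this gives

$$\ell\max(f_i,g_i)\ge G/21.$$

Let $w=\ell-u_i>0$ be the smaller of $x_{2i-1}$ and $x_{2i}$. Balance and Lemma 3.1 give

$$2\gamma G\ge w\,(z_{2i-1}+z_{2i})\ge\frac w\ell\cdot\frac{\eta G}{21}.$$

Therefore $w/\ell\le42\gamma/\eta=6\eta/7<\tanh\eta$, where the last inequality uses $\eta\le\frac12$. In particular $u_i>0$, and

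$$\exp\big(2\lambda_{i+1}+2\rho_i\big)=\frac{\max(p_i,q_i)+w}{\ell-w}.$$

This number exceeds $\exp(2|\lambda_i|)$. It is at most

$$\exp(2|\lambda_i|)\,\frac{1+w/\ell}{1-w/\ell}<\exp(2|\lambda_i|+2\eta).$$

Taking logarithms proves (13). $\square$

The errors in (13) may add up to about $m\eta$, which is much more than one period of the oscillation. The following counting argument shows that no oscillation is lost nevertheless.

**Lemma 3.4.** *Consider a continuous curve of balanced chain points along which $h$ goes from $\exp(2R)$ to $\exp(-2R)$. There are $2^m$ parameter intervals, with disjoint interiors, such that $U$ has strictly opposite signs at the two ends of each. If the primal part of the curve is piecewise polynomial, its total degree is at least $2^m$.*

*Proof.* Let $i\le m$ and $I=[a,a']$ with $a<a'$. A *crossing* of $I$ by $\lambda_i$ is a parameter interval at whose ends $\lambda_i$ takes the values $a$ and $a'$, in either order. Let $\chi_i(I)$ be the largest number of crossings with disjoint interiors. Let $\chi_{m+1}([0,0])$ be the largest number, possibly infinite, of intervals with disjoint interiors at whose ends $\lambda_{m+1}$ has strictly opposite signs.

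Now let $I=[a,a']\subseteq[-R_{i+1},R_{i+1}]$, where $a<a'$ unless $i=m$. Put

$$I^*=[a+\rho_i-\eta,\ a'+\rho_i].$$

By (7), $I^*\subseteq[0,R_i]$. We claim that

$$\chi_{i+1}(I)\ge\chi_i(I^*)+\chi_i(-I^*).\tag{14}$$

Shorten each crossing of $I^*$ or $-I^*$ so that, between its ends, $\lambda_i$ stays in the interior of the crossed interval. The interiors of $I^*$ and $-I^*$ are disjoint, so the two families of crossings together have disjoint interiors.

At one end of each crossing, $|\lambda_i|=a+\rho_i-\eta$, and (13) gives $\lambda_{i+1}<a$. At the other end, $|\lambda_i|=a'+\rho_i$, and (13) gives $\lambda_{i+1}>a'$. Continuity now proves (14).

Apply (14) for $i=m,\dots,1$. This bounds $\chi_{m+1}([0,0])$ from below by a sum of $2^m$ terms $\chi_1(I)$ with $I\subseteq[-R,R]$. These intervals $I$ may overlap, which does not affect the inequality. Each term is at least one, because $\lambda_1=\frac12\log h$ goes from $R$ to $-R$. Since $U$ has the sign of $\lambda_{m+1}$, the first assertion follows.

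For the second assertion, take the first zero of $U$ in each of the $2^m$ intervals. Assign it to the arc that reaches it from the left. On that arc $U$ is a nonzero polynomial. The zeros are distinct, so an arc of degree at most $d_j$ receives at most $d_j$ of them. $\square$

Closing the chain with a repeated constraint gives the main result.

**Theorem 3.1.** *Let $1/n\le\gamma\le1/196$ and $0<\epsilon<1/3$. There is a normalized linear program with $n$ variables that has the following property. Every continuous curve in $\mathcal N(\gamma)$ with piecewise polynomial primal part, going from $\bar\mu\ge1$ to $\bar\mu\le\epsilon$, has total degree at least $B(\gamma,\epsilon)$.*

*Proof.* By (7), $2m\le n/2$. Define $x_j=S$ for $2m<j\le n$, and consider

$$\min_{h,u}\ \{h:\ x_j\ge0,\ j=1,\dots,n\}.\tag{15}$$

Write the image of the injective affine map $(h,u)\mapsto x$ as $\{Ax=b\}$. Then (15) has the form $(P)$ with $Q=0$, up to a constant in the objective.

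A vector $z\ge0$ is a feasible dual slack exactly when $h-z^Tx$ does not depend on $(h,u)$. Put $Z=\sum_{j>2m}z_j$. Summing (8) gives

$$h-z^Tx=(1-f_1)h-g_1+\sum_{i=1}^mu_iD_i.$$

So the dual equations are (9), and the gap $x^Tz$ equals $G$. Strictly feasible pairs exist, by the example before Lemma 3.1. Every pair in $\mathcal N(\gamma)$ gives a balanced chain point.

Normalize at the center whose gap is $G_0=3\exp(2R)$. In the original scale, the curve starts with $G\ge G_0$, so $h=G-g_1>\exp(2R)$ by Lemma 3.1. It ends with $h<G\le\epsilon G_0\le\exp(-2R)$, by (7). Lemma 3.4 applies to a subcurve, and the total degree is at least $2^m>B(\gamma,\epsilon)$. $\square$

This bound has the right order in both $\gamma$ and $\epsilon$.

**Theorem 3.2.** *Assume (1). For a normalized program with $n$ variables, consider the least number of segments of a polygonal curve in $\mathcal N(\gamma)$ from $(e,e)$ to a pair with $\bar\mu\le\epsilon$. Its maximum, whether taken over linear or over convex quadratic programs, lies between*

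$$\frac1{112\sqrt\gamma}\log\frac1\epsilon\qquad\text{and}\qquad\Big\lceil\frac1{2\sqrt\gamma}\log\frac1\epsilon\Big\rceil.$$

*Proof.* Under (1), the first number is at most $B(\gamma,\epsilon)$. So the lower bound follows from Theorem 3.1.

For the upper bound, let $\omega=\sqrt{2\gamma}$. Join the $\mu$-center $(x,z)$ to the $\mu_+$-center $(x_+,z_+)$, where $\mu_+=\mu/(1+\omega)^2$. Put

$$\xi=xz_++x_+z-2\sqrt{\mu\mu_+}\,e.$$

The arithmetic-geometric mean inequality gives $\xi\ge0$, and (2) gives $e^T\xi\le n(\sqrt\mu-\sqrt{\mu_+})^2=n\omega^2\mu_+$. On the segment,

$$x(s)z(s)=\big((1-s)\sqrt\mu+s\sqrt{\mu_+}\big)^2e+s(1-s)\xi.$$

Hence each product is at most the fraction $1/n+\omega^2/4\le\gamma$ of the gap. Each such segment lowers $\log\mu$ by $2\log(1+\omega)\ge2\sqrt\gamma$. $\square$

**Remark 3.1.** Some limit on $\epsilon$ is necessary. For LO, the algorithm of [4] reaches an optimum through a narrow neighborhood in $O(2^nn^{1.5}\log n)$ iterations. So for $\gamma=C/n$, the range $\log\frac1\epsilon\le2^{cn}$ can be improved only in the constant $c$.

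**Remark 3.2.** The feasible set need not have small dimension. Add variables $\xi_1,\dots,\xi_l\ge0$, where $l<n-2m$, and use $n-2m-l$ copies of $S-\sum_j\xi_j\ge0$ as the repeated constraint. Let $Z$ be the sum of the multipliers of these copies. The multiplier of each $\xi_j\ge0$ then equals $Z$, the gap is still $G$, and the proof is unchanged. The dimension is now $d=m+1+l$. For $\gamma=\Theta(1/d)$, the bound in the range (1) is $\Omega(\sqrt d\log\frac1\epsilon)$. Up to logarithmic factors, this is the order attained by the weighted path following of Lee and Sidford [10].

We next apply Theorem 3.1 to Algorithm 2.1.

**Corollary 3.1.** *Let $n\ge392C$ and $0<\epsilon<1/3$. On some normalized linear program with $n$ variables, every run bounded by $C$ takes at least $B(2C/n,\epsilon)$ iterations.*

*Proof.* By (4), every product on a segment is at most $2C\big((1-s)\bar\mu+s\bar\mu_+\big)$. The gap is affine along the segment, so the trajectory lies in $\mathcal N(2C/n)$. $\square$

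Classical runs are not required to keep their products bounded from above. The following corollary derives such a bound from the form of the step.

**Corollary 3.2.** *Let $\beta n\ge1764$, and consider classical runs with parameter $\beta$ and with $\sigma\le1$ at every step.*

*(i) On some normalized linear program with $n$ variables, every such run needs at least $\sqrt{\beta n}/168$ iterations to divide the gap by $9$.*

*(ii) Let $0<\epsilon<1/3$. On some normalized linear program with $n$ variables, every such run with $\alpha\le2\sigma$ at every step takes at least $B(3/(\beta n),\epsilon)$ iterations.*

*Proof.* In LO we have $\bar\mu_+=(1-\alpha)\bar\mu+\tau\le\bar\mu\le1$. Points inside a segment correspond to smaller values of $\alpha$, so the estimates below cover them too.

(i) By (5) and (6),

$$v_+\le\Big(1-\frac\alpha2\Big)v+\frac{\alpha}{2\sqrt\beta}\,e.$$

Thus all products stay at most $1/\beta$. Until $\bar\mu$ reaches $1/9$, the trajectory lies in $\mathcal N(9/(\beta n))$. Finally, $B(9/(\beta n),1/9)\ge\sqrt{\beta n}/168$.

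(ii) Put $K=3/\beta$ and suppose that $xz\le K\bar\mu e$. We have $(1-\alpha/2)^2\le1-\alpha+\alpha\sigma/2$ and $\tau\le\bar\mu$. Squaring (6) gives

$$(x_+z_+)_j\le K(1-\alpha)\bar\mu+\tau\Big(\frac K2+1+\frac1{4\beta}\Big)\le K\bar\mu_+.$$

By induction, the trajectory lies in $\mathcal N(K/n)$. $\square$

If the barrier parameters are fixed in advance, as in [2], no lower limit on $\epsilon$ is needed.

**Corollary 3.3.** *Let $K\ge1$ and $n\ge(56K)^2$. Let $\mu_0=1,\mu_1,\mu_2,\dots$ be positive numbers. Suppose that, on every normalized linear program with $n$ variables, the full-Newton steps towards $\mu_1e,\mu_2e,\dots$ produce strictly feasible iterates with $\mu_ke/K\le x^kz^k\le K\mu_ke$. Then $\mu_k\le\epsilon<1$ implies*

$$k\ge\Big(\frac{\sqrt n}{56K}-1\Big)\Big\lfloor\frac{\log(1/\epsilon)}{\log(9K^2)}\Big\rfloor.$$

*Proof.* By (4), the trajectory lies in $\mathcal N(K^2/n)$. Take the program of Theorem 3.1 for $\gamma=K^2/n$ and accuracy $1/9$. For any $0<a\le1$, normalize it again at its $1/a$-center. Passing from $\bar\mu=a$ to $\bar\mu=a/9$ then takes at least $\sqrt n/(56K)$ segments.

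If $a/(9K)\ge\epsilon$, the first $k$ steps contain such a passage. Choose a minimal subcurve that makes this passage. It contains at least $\sqrt n/(56K)-1$ iterates with $a/9<\bar\mu<a$, and their indices $j$ satisfy $a/(9K)<\mu_j<Ka$. These ranges are disjoint for $a=(9K^2)^{-i}$, $i=0,1,\dots$. Since the numbers $\mu_j$ do not depend on the program, the counts can be added. $\square$

We now use the quadratic term. By (5), a coordinate with $x_j=z_j$ attains the largest product that a coordinatewise step allows. Such a coordinate has $\Delta x_j\Delta z_j>0$ whenever it moves. We let a large block of these coordinates drive the chain.

**Theorem 3.3.** *Let $0<\beta\le1$, let $n$ be even with $\beta n\ge1960$, and let $0<\epsilon<1/3$. There is a normalized convex quadratic program with $n$ variables on which every order-preserving run, and every classical run with parameter $\beta$, takes at least*

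$$B\Big(\frac{10}{\beta n},\epsilon\Big)=\min\Big\{\frac{\sqrt{\beta n/10}}{56}\log\frac1{3\epsilon},\ \ 2^{\beta n/40-1}\Big\}$$

*iterations. For order-preserving runs one may take $\beta=1$.*

*Proof.* Build the chain with $\gamma=10/(\beta n)$. Put $N=n/2$ and $M=N-2m$. By (7), $M\ge0.9N$.

*The program.* Let $\mathcal L$ be the affine set of all $X=(x,z)\in\mathbb R^N\times\mathbb R^N$ whose first $2m$ pairs come from a chain point and which satisfy

$$x_j=z_j\quad(j>2m),\qquad S+Z=\frac2{\sqrt M}\sum_{j>2m}x_j.\tag{16}$$

The primal chain has dimension $m+1$, and the solutions of (9) have dimension $m$. Both are determined by the first $2m$ pairs. Hence $\dim\mathcal L=(m+1)+m+M-1=N$. The example before Lemma 3.1 shows that $\mathcal L$ contains a positive point.

Let $\mathcal L_0$ be the direction space of $\mathcal L$. Apply the bilinear identity (8) to differences of chain points. Since $\Delta f_1=\Delta q_1=0$, we get $\sum_{j\le2m}\Delta x_j\Delta z_j=-\Delta S\,\Delta Z$. By (16) and the Cauchy–Schwarz inequality,

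$$\Delta x^T\Delta z\ge-\Delta S\,\Delta Z+\tfrac14(\Delta S+\Delta Z)^2\ge0\qquad\text{on }\mathcal L_0.\tag{17}$$

It follows that, at a positive point, the map $(\Delta x,\Delta z)\mapsto z\Delta x+x\Delta z$ is injective on $\mathcal L_0$. It is therefore a bijection onto $\mathbb R^N$.

Let $J(x,z)=(z,x)$, let $\Pi$ be the orthogonal projector onto $\mathcal L_0$, and fix $\hat X\in\mathcal L$. Define $(P)$, with variable $X\in\mathbb R^n$, by

$$\{AX=b\}=\mathcal L,\qquad Q=\Pi J\Pi,\qquad c=J\hat X-Q\hat X.$$

By (17), $Q$ is positive semidefinite. For $X\in\mathcal L$ we have $\Pi(c+QX)=\Pi JX$. So the objective equals $x^Tz$ on $\mathcal L$, up to a constant, and $(X,JX)$ is a strictly feasible pair for every positive $X\in\mathcal L$.

*The iterates.* The primal $\mu$-center minimizes $\sum_j\big(x_jz_j-\mu\log(x_jz_j)\big)$ on the positive part of $\mathcal L$. By the bijection above, stationarity forces $xz=\mu e$. Thus the center has the form $(X,JX)$.

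At a pair of this form, a coordinatewise rule gives equal targets to the indices $j$ and $N+j$. The bijection then supplies a solution of (3) of the form $(\Delta X,J\Delta X)$. By uniqueness, the whole run keeps this form.

We start, and normalize, at the $\mu_0$-center with $2\sqrt{M\mu_0}=3\exp(R)$. We argue in the original scale. The coordinates $x_j=z_j$ with $j>2m$ start with a common value $\nu$, and each step replaces it by $\Phi(\nu)$. So they stay equal, and

$$S+Z=2\sqrt M\,\nu.\tag{18}$$

*The products.* We claim that, along the whole trajectory,

$$x_jz_j\le K\nu^2\quad\text{for all }j,\qquad\text{where }K=2/\beta.\tag{19}$$

For an order-preserving run, $v_j\le\nu$ implies $\Phi(v_j)\le\Phi(\nu)$. So (5) and induction give (19), even with $K=1$.

For a classical run, suppose that $v_j\le\sqrt K\nu$ at an iterate. If $\tau>0$, then

$$v_j^2\ge\beta\bar\mu\ge\beta M\nu^2/N\ge\nu^2/K.$$

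Comparing the two terms of (6) separately gives $\Phi(v_j)\le\sqrt K\,\Phi(\nu)$. This also holds if $\tau=0$. Again (5) and induction give (19).

*The count.* At the start, $S+Z=3\exp(R)$, while $Z\le\exp(R)$ by Lemma 3.1. Inequality (11) with $i=1$ and $a=R$ gives

$$2\exp(R)\le S\le h\exp(-R)+\exp(R),$$

so $h\ge\exp(2R)$. The initial value of $x^Tz$ is $N\mu_0<3\exp(2R)$.

By (18), $M\nu^2\ge SZ$. Hence (10) gives $x^Tz\ge G>h$ throughout the run. At termination, (7) yields $h<\exp(-2R)$.

Choose a subcurve on which $h$ goes from $\exp(2R)$ to $\exp(-2R)$ and stays between these values. On it, (12), (18) and Lemma 3.1 give

$$4M\nu^2\le\big(2\sqrt h\cosh\eta+\sqrt{g_1}\big)^2\le(4\cosh^2\eta+1)\,G\le7G.$$

Since $M\ge0.45n$, we get $\nu^2\le5G/n$. By (19), $x_jz_j\le\gamma G$, so the subcurve consists of balanced chain points. Lemma 3.4 shows that it has at least $2^m>B(\gamma,\epsilon)$ segments. $\square$

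## 4. CONCLUSION AND FUTURE WORKS

The order $\sqrt n\log\frac1\epsilon$ attained by the full-Newton step algorithm of [2] is optimal among feasible methods whose polygonal trajectories keep all products within a constant multiple of their average. This holds already for LO, and for accuracies down to $\exp(-2^{cn})$. For CQP, the same lower bound holds for order-preserving runs and for classical runs in a fixed wide neighborhood.

These results concern trajectories. They do not bound the arithmetic complexity of LO or CQP. They also do not cover infeasible methods, or general directions that concentrate the gap on a few coordinates. Two questions remain open here. The first is whether Theorem 3.3 holds with $Q=0$, which Corollary 3.2 answers only in part. The second is whether the neighborhood can be removed altogether for the classical Newton direction.
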